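# How Long Can Nonconvex SGD Reuse Its Data? A Nearly Sharp Overfitting Boundary for Polyak–Łojasiewicz Risks with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long stochastic gradient descent (SGD) can reuse $n$ examples before it overfits, when the dimension $d$ may far exceed $n$. The losses may be nonconvex. We assume bounded gradient noise, Lipschitz gradients and Hessians, and the Polyak–Łojasiewicz (PL) condition for the population risk only. The step sizes $\eta_t$ decay like $1/t$ to a floor $\eta\le n^{-2/3}$ and sum to $\tau$. A small weight decay $\lambda\ge0$ pulls toward an early iterate. For fixed problem constants, with $d$ and the number of steps polynomial in $n$, we locate the worst-case boundary between generalization and overfitting, up to polylogarithmic factors, at
$$\min\{\tau,1/\lambda\}=(\eta+1/n)^{-1/2}.$$
Below it, every iterate has excess risk $\tilde O(\eta_t+\lambda^2+1/n)$ with high probability. Above it, there is a problem in dimension $O(n^2)$ whose excess risk becomes constant and stays so. Under the same assumptions, for nonnegative losses with optimal risk $O(1/n)$, we obtain the rate $\tilde O(1/n^2)$ with $n$ only polylogarithmic in $d$. We also show that ordinary weight decay, centered at the initial point, can make overfitting occur earlier.

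**Keywords:** stochastic gradient descent, overfitting, algorithmic stability, weight decay, nonconvex learning

## 1. Introduction

### 1.1 Background

In stochastic optimization we minimize a population risk
$$F(w)=\mathbb E_z f(w;z),\qquad w\in\mathbb R^d,$$
given an i.i.d. sample $S=(z_1,\dots,z_n)$ with empirical risk $F_S(w)=\frac1n\sum_k f(w;z_k)$. Performance is measured by the excess risk $F(w)-F^*$, where $F^*=\min F$. We consider multi-pass SGD from a fixed point $w_1$:
$$w_{t+1}=w_t-\eta_t\Big(\nabla f(w_t;z_{j_t})+\lambda\mathbb 1\{t\ge T_0\}(w_t-w_{T_0})\Big).\tag{1}$$
The indices $j_t$ are independent and uniform on $\{1,\dots,n\}$. Plain SGD is the case $\lambda=0$. Ordinary weight decay is the case $T_0=1$, $w_1=0$.

Li and Liu (2021) analyze plain SGD through stability and uniform convergence. Under a PL condition and $F^*=O(1/n)$, their Theorem 32 gives the rate $\tilde O(1/n^2)$. Their Remark 33 concludes that PL curvature rules out overfitting, and proposes this as an explanation for the success of over-parameterized models. However, that theorem requires $n\gtrsim d$, which excludes such models. Their dimension-free results instead require curvature of every empirical risk.

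Suppose that only the population risk is well behaved and that $d\gg n$. Then the empirical risk can have bad global minimizers. Does SGD still attain fast rates over many passes? For how long, and how do the step size and regularization change the answer?

### 1.2 Main Contributions

We answer these questions for losses with bounded gradient noise and Lipschitz gradients and Hessians, whose population risk is PL. With smoothness constant $\beta$ and PL constant $\mu$, we use the steps
$$\eta_t=\max\Big\{\frac{4}{\mu(t+t_0)},\,\eta\Big\},\qquad t_0=\frac{8\beta}{\mu}.\tag{2}$$
For $\eta=0$ this is the schedule of Li and Liu. For a run of $T$ steps, put
$$\tau_t=\sum_{s\le t}\eta_s,\qquad \bar\tau=\min\{\tau_T,1/\lambda\},\qquad \varepsilon=\eta+1/n.$$
In this summary the problem constants are fixed, $\eta\le n^{-2/3}$, $\lambda\le\mu$, and $d,T$ are polynomial in $n$.

Firstly, if $\bar\tau\le\varepsilon^{-1/2}/\mathrm{polylog}(n)$ and $T_0$ is a suitable polylogarithm, every iterate has excess risk $\tilde O(\eta_t+\lambda^2+1/n)$ with high probability (Theorem 3). Thus plain SGD with $\eta=1/n$ keeps the rate $\tilde O(1/n)$ for nearly $\sqrt n$ epochs. Weight decay of order $\sqrt\varepsilon$, up to logarithms, keeps it for any polynomial number of steps. The low-noise rate $\tilde O(1/n^2)$ also survives in high dimension (Corollary 5).

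Secondly, the boundary is sharp up to logarithms. If $\bar\tau\ge C\varepsilon^{-1/2}\log n$, the excess risk can be constant (Theorem 7).

Thirdly, the center of the weight decay matters. For $\eta\le1/n$ and small $\lambda$, ordinary weight decay can lead to constant excess risk by time $C\lambda^{-1}\log n$ (Theorem 9).

The upper bound makes the two classical viewpoints support each other. Stability of a trajectory implies that the empirical Hessian concentrates along it, and this concentration implies stability. We resolve the circularity by a Picard iteration on whole trajectories, which needs only $O(\log n)$ rounds.

**Organization of the paper.** Section 2 reviews related work and Section 3 states the assumptions. Sections 4 and 5 give the upper and lower bounds, which are proved in Sections 6 and 7. Section 8 concludes.

## 2. Related Work

### 2.1 Stability

For nonconvex losses and steps $c/t$, Hardt et al. (2016) prove stability of order $T^{\beta c/(\beta c+1)}/n$. For (2) with $\eta=0$, this is vacuous after $n^{1+\mu/(4\beta)}$ steps. Kuzborskij and Lampert (2018) use Lipschitz Hessians to make the exponent data-dependent.

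Fast dimension-free rates are known when the *empirical* risks are PL (Charles and Papailiopoulos, 2018; Lei and Ying, 2021; Vary et al., 2026). Nguyen-Cung and Nguyen (2026) reach $O(1/n^2)$ at low noise in that setting. We make no curvature assumption on $F_S$.

The closest stability result is that of Richards and Rabbat (2021). They study full-batch gradient descent with Lipschitz Hessians, assume an almost sure lower bound on the empirical Hessian along the path, and leave SGD open. We derive Hessian control from a population assumption. Ma et al. (2020) control trajectories by leave-one-out arguments in specific models such as phase retrieval.

Our Lemma 11 adapts the dyadic argument of Bousquet et al. (2020), which builds on Feldman and Vondrák (2019). We need it in operator norm and with exceptional events, as in the almost-everywhere stability of Kutin and Niyogi (2002).

### 2.2 Uniform Convergence

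For general losses, uniform convergence of gradients requires $n\gtrsim d$ (Mei et al., 2018; Xu and Zeevi, 2020; Li and Liu, 2021). Foster et al. (2018) avoid the dimension for generalized linear models.

Feldman (2016) uses large packings to build bad empirical minimizers. Amir et al. (2021), Schliserman et al. (2025) and Vansover-Hager et al. (2025) make gradient methods overfit on nonsmooth convex losses. From this line of work we borrow the idea of recording the sample in the iterate and then steering toward a matching packing direction. Our task is to do this with three bounded derivatives, on the same time scale as the upper bound.

## 3. Assumptions

We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive absolute constants. Each $f(\cdot;z)$ is twice differentiable, and the following bounds hold for all $w,w',z$.

**Assumption 1 (Bounded Noise)** $\|\nabla f(w;z)-\nabla F(w)\|\le L$.

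**Assumption 2 (Smoothness)** $\|\nabla^2f(w;z)\|\le\beta$.

**Assumption 3 (Lipschitz Hessian)** $\|\nabla^2f(w;z)-\nabla^2f(w';z)\|\le\rho\|w-w'\|$.

**Remark 1** Li and Liu (2021) do not use Assumption 3. Their uniform convergence results also bound the noise only at the optimum and along the path. We pay with these stronger assumptions for allowing $d\gg n$.

**Assumption 4 (Population PL)** The set $W^*=\arg\min F$ is nonempty, and for some $0<\mu\le\beta$,
$$F(w)-F^*\le\|\nabla F(w)\|^2/(2\mu).$$

**Remark 2** The risk $F$ may be nonconvex, and $W^*$ may be a curved set of any dimension. Assumption 4 implies $F(w)-F^*\ge\frac\mu2\operatorname{dist}(w,W^*)^2$ (Karimi et al., 2016). Put
$$\sigma_*^2=\sup_{w\in W^*}\mathbb E_z\|\nabla f(w;z)\|^2\le L^2.$$
For nonnegative losses, $\|\nabla f\|^2\le2\beta f$, so $\sigma_*^2\le2\beta F^*$.

## 4. Generalization Scenario

Let $K\ge2$ be an upper bound on $L,\beta,\rho,1/\mu$ and $F(w_1)-F^*$. For $n\ge2$, $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$, put
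$$\ell=C_0\big(\log n\,\log(nT)+\log(d/\delta)\big),\qquad\Lambda=K\ell.$$

**Theorem 3** *Suppose Assumptions 1–4 hold. Run (1) with steps (2), where $0\le\eta\le n^{-1/2}$, $0\le\lambda\le\mu$, and*
$$\Lambda^{20}\le T_0\le\min\{T,\sqrt n\},\qquad(1+\bar\tau)\sqrt\varepsilon\le\Lambda^{-10}.\tag{3}$$
*With probability at least $1-\delta$, for all $t\le T$,*
$$F(w_t)-F^*\le\frac{C\ell^2\sigma_*^2}{\mu n}+\Lambda^{17}\Big(\eta_t+\lambda^2+\frac{(T_0+\bar\tau)^2}{n^2}\Big).$$
*On the same event, both $\|\nabla F_S(w_t)-\nabla F(w_t)\|$ and $\|\nabla^2F_S(w_t)-\nabla^2F(w_t)\|$ are at most $\Lambda^5/\sqrt n$.*

**Remark 4** Under (3), $(T_0+\bar\tau)^2/n^2\le4/n$. When $\lambda=0$, the algorithm does not depend on $T_0$. One-pass SGD already attains a dimension-free rate $\tilde O(1/n)$, so the content of the theorem is that this rate survives long reuse of the sample. We have not optimized the powers of $\Lambda$.

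**Corollary 5** *Suppose Assumptions 1–4 hold, $n\ge\Lambda^{48}$, $T\ge\sqrt n$ and $T_0=\lceil\Lambda^{20}\rceil$. Each statement holds with probability at least $1-\delta$.*

*(a) If $\eta\le n^{-1/2}$ and $\lambda=2\Lambda^{10}\sqrt\varepsilon$, then $F(w_t)-F^*\le\Lambda^{38}(\eta_t+1/n)$ for all $t\le T$.*

*(b) If the losses are nonnegative, $\eta=\lambda=0$ and $T=n^2$, then*
$$F(w_T)-F^*\le\frac{C\ell^2\beta F^*}{\mu n}+\frac{\Lambda^{60}}{n^2}.$$

**Remark 6** Both parts follow by substitution, using $\bar\tau\le1/\lambda$ in (a) and $\bar\tau\le\Lambda$ in (b). In (a), the length of the run enters only through $\log T$. Part (b) has the algorithm, iteration count and power of $n$ of Theorem 32 in Li and Liu (2021). Its sample size requirement is polylogarithmic in $d$ rather than linear, although its dependence on $K$ is worse.

## 5. Overfitting Scenario

Call a problem *regular* if its losses are nonnegative, $d\le Cn^2$, and it satisfies Assumptions 1–4 with $K\le C$.

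**Theorem 7** *For all sufficiently large $n$ and every $0\le\eta\le n^{-2/3}$, there is a regular problem with the following property. Run (1) with steps (2), any $T_0\ge1$ and any $0\le\lambda\le c\sqrt\varepsilon$. With probability at least $0.9$,*
$$F(w_t)-F^*\ge c\qquad\text{for every }t\text{ with }\tau_t\ge C\varepsilon^{-1/2}\log n.$$

**Remark 8** Theorems 3 and 7 match in training time, step size and weight decay, up to logarithms. For $\lambda=0$ and $1/n\le\eta\le n^{-2/3}$, the worst-case number of safe epochs is $\tilde\Theta(1/(n\eta^{3/2}))$. For $\eta\le1/n$, with probability at least $0.9$ every empirical minimizer of our problem has excess risk at least $1/4$. Theorem 3 therefore covers problems on which uniform convergence of gradients fails.

**Theorem 9** *For all sufficiently large $n$, there is a regular problem with $w_1=0$ and the following property. Run (1) with steps (2), $T_0=1$, $0\le\eta\le1/n$ and $0<\lambda\le c$. With probability at least $0.9$,*
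$$F(w_t)-F^*\ge c\qquad\text{for every }t\text{ with }\tau_t\ge C\lambda^{-1}\log n.$$

**Remark 10** Take $\eta=1/n$ and $\lambda=n^{-1/4}$ on this problem. Without weight decay, SGD is safe for time $\tilde\Omega(\sqrt n)$. With ordinary weight decay it overfits by time $\tilde O(n^{1/4})$. With the same decay centered at an iterate taken after polylogarithmically many steps, it does not overfit in any polynomial number of steps. Decay toward a trained checkpoint is known from transfer learning (Li et al., 2018).

## 6. Proofs of Generalization Scenario

Assume the hypotheses of Theorem 3. The constants $C$ do not depend on $C_0$. We take $C_0$ so large that $CK\le\Lambda$ for each constant $C$ that we need to absorb. Put
$$p=de^{-\ell},\qquad\gamma=\Lambda^5/\sqrt n,\qquad h_t=\Lambda^6\sqrt{\eta_t+1/n}+\lambda/\Lambda^2.$$
Define
$$\xi(w;z)=\nabla f(w;z)-\nabla F(w),\qquad H(w;z)=\nabla^2f(w;z)-\nabla^2F(w).$$
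Both are centered, bounded by $2K$ and $2K$-Lipschitz in $w$. Their averages over $S$ are $\xi_S$ and $H_S$.

Let $S^k$ be $S$ with $z_k$ replaced by an independent copy, and let $J=(j_t)$. Let $\mathcal F_t$ be generated by all examples, their copies and $j_1,\dots,j_t$. A sequence is *predictable* if its $t$-th term is $\mathcal F_{t-1}$-measurable.

### 6.1 Basic Lemmas

The first lemma gives concentration at a point that is stable with high probability.

**Lemma 11** *Let $U$ be independent of $S$ and of the copies. Let $x=x(S,U)\in\mathbb R^d$ and $x^{(k)}=x(S^k,U)$. Let $G(w;z)$ be a $d$-vector or $d\times d$ matrix that is centered in $z$, bounded by $M$ and $M$-Lipschitz in $w$. Let $a_k=a_k(U)\in[1/n,\infty]$ and $v\ge0$. Suppose each of the events*
$$E_0=\{\mathbb E_z\|G(x;z)\|^2>v\},\qquad E_k=\{\|x-x^{(k)}\|>a_k\}$$
*has probability at most $q$. Then, outside an event of probability $n^C(p+q)$,*
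$$\Big\|\frac1n\sum_kG(x;z_k)\Big\|\le C\ell\sqrt{\frac vn}+\frac{C\ell^2M}{n}\sum_k\min\{a_k,1\}.$$

**Proof** Round $M\min\{a_k,2\}$ up to a number $b_k$ of the form $2^iM/n$. Outside $E_k$, we have $\sup_z\|G(x;z)-G(x^{(k)};z)\|\le b_k$. The values $b_k$ split the indices into $O(\log n)$ groups.

Fix a group $I$ of size $m$ and value $b$. Condition on $U$ and on the examples outside $I$. Let $Q$ be the sum of the conditional probabilities of $E_0,\dots,E_n$. We show that
$$\Big\|\sum_{k\in I}G(x;z_k)\Big\|\le C\big(\ell^2mb+\sqrt{\ell mv}+\ell M\big)\tag{4}$$
outside conditional probability $n^C(p+Q)$. Taking expectations, summing over groups and applying Cauchy–Schwarz then proves the lemma. We may assume $Q\le1/n$.

For $A\subseteq I$, let $G_A(z)$ be $G(x;z)$ averaged over the examples indexed by $A$, with $z$ held fixed. For $j\in I\setminus A$,
$$\sup_z\|G_A(z)-G_{A\cup\{j\}}(z)\|\le b+2M\,\mathbb P(E_j\mid z_i,\ i\notin A).$$
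Since $b\ge M/n$, Markov's inequality bounds this by $2b$ outside probability $2n\mathbb P(E_j)$.

Split $I$ into near-equal halves recursively, down to singletons. For a block $A$ with parent $A'$, put $X_A=G_A-G_{A'}$. Then
$$\sum_{k\in I}G(x;z_k)=\sum_{k\in I}(G_\emptyset-G_{\{k\}})(z_k)+\sum_{A\ne I}\sum_{k\in A}X_A(z_k)+\sum_{k\in I}G_I(z_k).$$
The first sum has norm at most $2mb$ outside probability $2nQ$.

For fixed $z$, $X_A(z)$ is a sum of at most $2|A|$ martingale differences of the form just bounded. Lemma 23 gives $\|X_A(z)\|\le Cb\sqrt{|A|\ell}$ outside probability $2p+4n^2Q$. The same holds at $z=z_k$ for $k\in A$, since $z_k$ is independent of the function $X_A$.

Given the examples outside $A$, the terms $X_A(z_k)$, $k\in A$, are independent, centered and bounded by $2M$. A second use of Lemma 23 bounds their sum by $Cb|A|\ell$ outside probability $n^C(p+Q)$. There are at most $2n$ blocks on $O(\log n)$ levels, so the second sum is at most $C\ell^2mb$.

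The last sum has independent centered terms, bounded by $M$, with second moments at most $v+M^2/n$. Lemma 22(b) completes (4). ∎

The next lemma shows that $\nabla F$ is almost monotone near $W^*$, even when the segment between two points leaves that neighborhood.

**Lemma 12** *If $x,y$ are within distance $h$ of $W^*$, then*
$$\langle\nabla F(x)-\nabla F(y),x-y\rangle\ge-13\rho h\|x-y\|^2.$$

**Proof** Put $D=\|x-y\|$. If $D\le h$, the segment lies within $2h$ of $W^*$, so $\nabla^2F\succeq-2\rho hI$ on it.

Suppose $D>h$. Let $x^*,y^*$ be nearest minimizers, and let $A=\nabla^2F(x^*)\succeq0$. Put $u=(x-x^*)-(y-y^*)$. Then $\|u\|\le2h$ and $\|x^*-y^*\|\le3D$. Taylor expansion at $x^*$ and $y^*$ gives
$$\|\nabla F(x)-\nabla F(y)-Au\|\le\rho h^2+3\rho Dh\le4\rho Dh.$$
Since both minimizers are critical points, $\|A(x^*-y^*)\|\le\frac92\rho D^2$. Hence
$$\langle Au,x-y\rangle=\langle Au,u\rangle+\langle u,A(x^*-y^*)\rangle\ge-9\rho hD^2.$$
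Adding the two estimates proves the claim. ∎

### 6.2 Optimization Error

The following is the usual high-probability PL analysis of SGD (see Li and Liu, 2021), with a bias term added.

**Lemma 13** *Let $x_1=w_1$ and $x_{t+1}=x_t-\eta_t(\nabla F(x_t)+b_t+m_t)$. Suppose $b_t$ is predictable and $m_t$ is a martingale difference with $\|m_t\|\le2L$. Outside probability $Tp$, the following holds for all $t\le T$ and $B,B'\ge0$. If $\|b_s\|^2\le B+B'\eta_s$ for all $s<t$, then*
$$F(x_t)-F^*\le(\Lambda^4+4KB')\eta_t+B/\mu.$$
*In particular, if $B'=0$, then $\operatorname{dist}(x_t,W^*)\le\Lambda^3\sqrt{\eta_t}+2K\sqrt B$.*

**Proof** Write $e_t=F(x_t)-F^*$ and $g_t=\nabla F(x_t)$. Smoothness and $\eta_t\le1/(2\beta)$ give
$$e_{t+1}\le e_t-\tfrac{\eta_t}2\|g_t\|^2+\tfrac{\eta_t}2\|b_t\|^2-\eta_t\langle g_t,m_t\rangle+4\beta L^2\eta_t^2.$$
Put $N_t=-\eta_t\langle g_t,m_t\rangle-\eta_t\|g_t\|^2/4$. By the PL condition,
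$$e_{t+1}\le(1-\mu\eta_t/2)e_t+\eta_t\|b_t\|^2/2+4\beta L^2\eta_t^2+N_t.$$

Let $\pi_{s,t}=\prod_{s<k\le t}(1-\mu\eta_k/2)$. The schedule satisfies $1/\eta_k-1/\eta_{k-1}\le\mu/4$, so $\eta_k/\eta_{k-1}\ge1-\mu\eta_k/4$. Therefore
$$\pi_{s,t}\eta_s\le\eta_t\prod_{s<k\le t}(1-\mu\eta_k/4),\qquad\sum_s\pi_{s,t}\eta_s\le\frac2\mu,\qquad\sum_s\pi_{s,t}\eta_s^2\le\frac{4\eta_t}\mu.$$
For $\theta=1/(8K^2\eta_t)$, Hoeffding's lemma gives $\mathbb E[e^{\theta\pi_{s,t}N_s}\mid\mathcal F_{s-1}]\le1$. Thus $\sum_s\pi_{s,t}N_s\le8K^2\ell\eta_t$ outside probability $e^{-\ell}$. Unrolling the recursion yields
$$e_{t+1}\le\eta_t\big(e_1/\eta_1+16K^4+8K^2\ell+2KB'\big)+B/\mu.$$
Now use $\eta_1\ge4/(9\beta)$, $\eta_t\le2\eta_{t+1}$ and a union bound. The distance bound follows from Remark 2. ∎

### 6.3 Stability Bound

For $t\ge T_0$, let
$$\Gamma_t(x)=x-\eta_t\big(\nabla F(x)+\lambda(x-w_{T_0})\big).$$
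This map is $2$-Lipschitz. By Lemma 12, for $x,y$ within $h_t$ of $W^*$,
$$\|\Gamma_t(x)-\Gamma_t(y)\|^2\le(1-\lambda\eta_t+\alpha_t)\|x-y\|^2,\qquad\alpha_t=26\rho\eta_th_t+4\beta^2\eta_t^2.\tag{5}$$
For a nonnegative sequence, define the largest discounted sum
$$[\![b_t]\!]=\max_{T_0\le t\le T}\ \sum_{s=T_0}^tb_s\prod_{s<k\le t}(1-\lambda\eta_k).$$
Then $[\![\eta_t]\!]\le\bar\tau$. Since $\eta_t\le\max\{4K/t,\eta\}$, condition (3) gives
$$[\![\eta_t^2]\!]\le\frac{32K^2}{T_0}+\eta\bar\tau\le2\Lambda^{-18},\qquad[\![\eta_t\sqrt{\eta_t+1/n}\,]\!]\le\frac{24K^{3/2}}{\sqrt{T_0}}+2\bar\tau\sqrt\varepsilon\le2\Lambda^{-8}.$$
Together with $\lambda\bar\tau\le1$, these imply $[\![\alpha_t]\!]\le1/4$. Also, $\gamma\bar\tau\le\Lambda^{-5}$.

**Lemma 14** *Fix $r>0$. Let $x_t,x_t'$ be predictable for $t\ge T_0$, and suppose $D_t=x_t-x'_t$ satisfies*
$$D_{t+1}=\Gamma_t(x_t)-\Gamma_t(x_t')+u_t+m_t.$$
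*Here $m_t$ is a martingale difference with a predictable bound $\|m_t\|\le M_t$. Outside probability $Tp$, the following conditions imply $\max_{T_0\le t\le T}\|D_t\|\le r$:*

1. *$\|D_{T_0}\|\le r/10$.*
2. *There is a possibly random sequence $\bar u_t\ge0$ with $[\![\bar u_t]\!]\le r/50$ and the following property. Whenever $\|D_s\|\le r$ for all $T_0\le s\le t$, the points $x_t,x_t'$ are within $h_t$ of $W^*$, $\|u_t\|\le\bar u_t$, and $M_t\le\Lambda^5r\eta_t$.*

**Proof** Consider the martingale differences
$$Y_s=\langle\Gamma_s(x_s)-\Gamma_s(x'_s),m_s\rangle\,\mathbb 1\{\|D_s\|\le r,\ M_s\le\Lambda^5r\eta_s\}.$$
Apply Azuma's inequality for each endpoint $t$. Outside probability $Tp$, every discounted sum of the $Y_s$ is at most $2\Lambda^5r^2\sqrt{2\ell[\![\eta_t^2]\!]}\le r^2/10$.

Suppose the conditions hold and $t$ is the first index with $\|D_{t+1}\|>r$. For $s\le t$, inequality (5) gives
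$$\|D_{s+1}\|^2\le(1-\lambda\eta_s)\|D_s\|^2+\alpha_sr^2+2Y_s+4r\bar u_s+2\bar u_s^2+2\Lambda^{10}r^2\eta_s^2.$$
Unroll this and use $\bar u_s\le r/50$. We get
$$\|D_{t+1}\|^2\le r^2\Big(\tfrac1{100}+\tfrac14+\tfrac15+\tfrac4{50}+\tfrac2{2500}+4\Lambda^{-8}\Big)<r^2,$$
which is a contradiction. ∎

An *input path* for $S$ is a predictable path $y$ with $y_t=w_t$ for $t\le T_0$. Define its output $x=\mathcal P_S(y)$ by
$$x_t=w_t\quad(t\le T_0),\qquad x_{t+1}=\Gamma_t(x_t)-\eta_t\xi(y_t;z_{j_t})\quad(t\ge T_0).$$
The output is again an input path, and SGD is a fixed point of $\mathcal P_S$.

**Lemma 15** *Let $x=\mathcal P_S(y)$. Outside probability $2Tp$, the following holds. If $\|\xi_S(y_t)\|\le\gamma$ for all $t\le T$, then $\operatorname{dist}(x_t,W^*)\le h_t/2$ for $t\le T$, and $\|x_t-w_{T_0}\|\le2\Lambda^{-3}$ for $T_0\le t\le T$.*

**Proof** Lemma 13 applies to $x$ with $b_t=\xi_S(y_t)+\lambda\mathbb 1\{t\ge T_0\}(x_t-w_{T_0})$. With $B=\gamma^2$ it gives the distance bound for $t\le T_0$. It also shows that a nearest minimizer $w^\circ$ to $w_{T_0}$ satisfies $\|w_{T_0}-w^\circ\|\le\Lambda^{-6}$.

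Apply Lemma 14 with $x'_t=w^\circ$, $r=\Lambda^{-3}$, $M_t=2L\eta_t$ and
$$u_t=-\eta_t\xi_S(y_t)-\eta_t\lambda(w^\circ-w_{T_0}).$$
We have $[\![\|u_t\|]\!]\le\Lambda^{-5}+\Lambda^{-6}\le r/50$. As long as $\|x_s-w^\circ\|\le r$, we have $\|b_s\|\le\gamma+2\lambda\Lambda^{-3}$, so Lemma 13 gives $\operatorname{dist}(x_t,W^*)\le h_t/2$. Thus the conditions of Lemma 14 hold, and both claims follow. ∎

We now assign a sensitivity to each example. Put $\omega_k=[\![\eta_t\mathbb 1\{j_t=k\}]\!]$. Set $a_k=\infty$ if $k$ is drawn before step $T_0$. Otherwise let $a_k$ be the least positive multiple of $1/n$ that is at least $200L\omega_k$. The $a_k$ depend only on $J$, and have at most $n^2$ possible finite values.

**Lemma 16** *Let $\tilde S$ be $S$ or $S^k$, and fix $r>0$. Let $x=\mathcal P_S(y)$ and $x'=\mathcal P_{\tilde S}(y')$. Outside probability $Tp$, the following conditions imply $\max_{t\le T}\|x_t-x_t'\|\le r$:*

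1. *Either $\tilde S=S$, or $a_k\le r$.*
2. *Whenever $t\ge T_0$ and $\|x_s-x_s'\|\le r$ for all $s\le t$, the points $x_t,x'_t$ are within $h_t$ of $W^*$, and*
$$\|y_t-y_t'\|\le2r,\qquad\|\xi_S(y_t)-\xi_S(y'_t)\|\le2\gamma r.$$

**Proof** Under condition 1, the paths agree through step $T_0$. In Lemma 14, let $m_t$ be $-\eta_t(\xi(y_t;z_{j_t})-\xi(y_t';z_{j_t}))$ minus its conditional mean, and take $M_t=4\beta\eta_t\|y_t-y'_t\|$. The remainder satisfies
$$\|u_t\|\le2\gamma r\eta_t+2L\eta_t\mathbb 1\{j_t=k\},$$
where the last term is absent if $\tilde S=S$. Its largest discounted sum is at most $2\Lambda^{-5}r+r/100\le r/50$. ∎

Let $U$ consist of $J$ and any other randomness independent of $S$. Call a path $y(S,U)$ *$q$-stable* if, for every $k$, replacing $z_k$ by a fresh copy gives
$$\mathbb P\Big(\max_{t\le T}\|y_t-y_t^{(k)}\|>a_k\Big)\le q.$$

**Lemma 17** *Outside probability $nTp$,*
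$$\sum_k\min\{a_k,1\}\le\Lambda^2(T_0+\bar\tau+n\eta).\tag{6}$$
*If $y,y'$ are $q$-stable, then outside probability $(nT)^C(p+q)$, for all $t\le T$,*
$$\|\xi_S(y_t)\|,\ \|H_S(y_t)\|\le\gamma/2,\qquad\|\xi_S(y_t)-\xi_S(y_t')\|\le\gamma\|y_t-y'_t\|.$$

**Proof** The steps before $n$ contribute at most $4K(1+\log n)+n\eta$ to $\sum_k\omega_k$. For fixed $k$ and $t$, the later steps contribute a sum of independent terms in $[0,\eta_n]$ with mean at most $\bar\tau/n$. By Chernoff's bound, this sum is at most $2\bar\tau/n+\ell\eta_n$ outside probability $e^{-\ell}$. Hence $\sum_k\omega_k\le2\bar\tau+C\ell(K+n\eta)$. Fewer than $T_0$ of the $a_k$ are infinite, so (6) follows.

For $\theta\in[0,1]$, the path $y^\theta=(1-\theta)y+\theta y'$ is $2q$-stable. Apply Lemma 11 with $M=2K$ and $v=M^2$, using (6) and $T_0,\bar\tau,n\eta\le\sqrt n$. For each $t$ and $\theta$, outside probability $(nT)^C(p+q)$,
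$$\|\xi_S(y_t^\theta)\|,\ \|H_S(y^\theta_t)\|\le C\Lambda^4/\sqrt n\le\gamma/2.$$
Taking $\theta=0$ gives the first two bounds.

By Fubini's theorem and Markov's inequality, the Hessian bound fails on a set of $\theta$ of measure at most $1/n$, outside probability $n(nT)^C(p+q)$. Thus $\int_0^1\|H_S(y_t^\theta)\|\,d\theta\le\gamma/2+2K/n\le\gamma$. This gives the last bound. ∎

### 6.4 Proof of Theorem 3

**Proof** Define $x^0_t=w_{\min\{t,T_0\}}$ and $x^{m+1}=\mathcal P_S(x^m)$. Put $R=\lceil\log_2n\rceil$.

*Step 1: the Picard iterates are stable.* The path $x^0$ depends only on examples with $a_k=\infty$, so it is $0$-stable.

Suppose $x^m$ is $q_m$-stable, and fix $k$. Let $y=x^m(S,J)$ and $y'=x^m(S^k,J)$. Regard the copy of $z_k$ in $S^k$ as part of $U$. Then $y'$ is also $q_m$-stable, because it does not depend on $z_k$ and $(S^k,J)$ has the law of $(S,J)$.

Outside probability $(nT)^C(p+q_m)$, we therefore have $\|y_t-y_t'\|\le a_k$ for all $t$, together with the conclusions of Lemma 17. By symmetry we also have $\|\xi_{S^k}(y_t')\|\le\gamma$. Lemma 15 then places both output paths within $h_t/2$ of $W^*$.

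Apply Lemma 16 with $r$ equal to each possible finite value of $a_k$, and take a union bound. It follows that $x^{m+1}$ is $q_{m+1}$-stable with
$$q_{m+1}=(nT)^C(p+q_m).$$
For $m\le R+1$, all exceptional events in this proof thus have total probability at most $(nT)^{C\log n}p$. This is at most $\delta$ when $C_0$ is large. We work outside these events.

*Step 2: they converge to SGD.* Lemmas 17 and 15 give $\max_t\|x^1_t-x^0_t\|\le1$. They also place $x_t^1,\dots,x_t^{R+1}$ within $h_t/2$ of $W^*$. For $m=1,\dots,R$, apply Lemmas 17 and 16 to the inputs $x^m,x^{m-1}$ with $r=2^{-m}$. By induction,
$$\max_t\|x_t^{m+1}-x_t^m\|\le2^{-m}.$$

Now compare $w=\mathcal P_S(w)$ with $x^{R+1}=\mathcal P_S(x^R)$, taking $r=1/n$. Whenever $\|w_t-x^{R+1}_t\|\le1/n$, we have $\|w_t-x_t^R\|\le2/n$ and $\operatorname{dist}(w_t,W^*)\le h_t$. On the segment from $x_t^R$ to $w_t$ we also have $\|H_S\|\le\gamma/2+4K/n\le\gamma$. So Lemma 16 applies, and
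$$\max_{t\le T}\|w_t-x_t^R\|\le2/n.\tag{7}$$
Together with Lemma 17, this proves the gradient and Hessian claims. It also gives $\|w_t-w_{T_0}\|\le1$ for $t\ge T_0$.

*Step 3: the learning rate.* When $x_t^R$ is within $h_t$ of $W^*$,
$$\mathbb E_z\|\xi(x_t^R;z)\|^2\le v_t:=2\sigma_*^2+8K^2h_t^2.$$
Apply Lemma 11 to $x_t^R$ with $v=v_t$, and use (6) and (7). This gives
$$\|\xi_S(w_t)\|\le C\ell\sqrt{v_t/n}+C\Lambda^4(T_0+\bar\tau+n\eta)/n.$$
The bias $b_t=\xi_S(w_t)+\lambda\mathbb 1\{t\ge T_0\}(w_t-w_{T_0})$ of SGD therefore satisfies
$$\|b_t\|^2\le\frac{C\ell^2\sigma_*^2}n+\Lambda^{15}\Big(\eta_t+\lambda^2+\frac{(T_0+\bar\tau)^2}{n^2}\Big).$$
Lemma 13, applied to $w$, completes the proof. ∎

## 7. Proofs of Overfitting Scenario

### 7.1 Basic Lemmas

Fix the following smooth functions:

- $\phi:\mathbb R\to[-2,2]$ is odd and nondecreasing, equals $x$ on $[-1,1]$, and is constant on $[2,\infty)$. Put $\psi=\phi+3$ and $\kappa=\phi^3$.
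- $\vartheta$ is odd and nondecreasing, and equals $1$ on $[1,\infty)$.
- $\chi$ is nonincreasing, equals $1$ on $(-\infty,1/100]$, and vanishes on $[1/16,\infty)$.

Let $N=100n^2$. Let $\Sigma$ be the set of vectors in $\{0,\pm1\}^N$ with exactly $n$ nonzero entries. Since $|\Sigma|\le(2N)^n$, the standard packing bound gives unit vectors $(c_\sigma)_{\sigma\in\Sigma}$ in $\mathbb R^m$, with $m=O(n\log n)$, at pairwise distance at least $1$.

Write $w=(a,u,v,y)\in\mathbb R^N\times\mathbb R^m\times\mathbb R\times\mathbb R$. The block $a$ records the sample, and $u$ grows in the matching direction $c_\sigma$. A nonzero $y$ speeds up this growth. Once $u$ is large, the training examples push $v$ away from its optimum.

For a scale $r\in(0,1]$, define
$$B_\sigma(a)=\chi\Big(\sum_{i=1}^N(\vartheta(a_i/r)-\sigma_i)^2\Big),\qquad P(u,x)=\frac{|x|^3\|u\|^2}{\|u\|^2+x^2},$$
$$g_i(w)=\phi(a_i)+\sum_{\sigma\in\Sigma}\sigma_i\Big[r^3B_\sigma(a)\,\psi\Big(\frac{\langle u,c_\sigma\rangle}r\Big)+\kappa(\|u\|)\,\chi\Big(\Big\|\frac u{\|u\|}-c_\sigma\Big\|^2\Big)\psi(v)\Big].$$
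Expressions that are undefined at $u=0$ are extended by continuity. An example $z=(i,s)$ is uniform on $\{1,\dots,N\}\times\{\pm1\}$. For $\nu\in\{0,1\}$ and a small absolute constant $c_1$, put
$$f(w;z)=C+\frac{v^2+y^2}4-c_1P(u,\phi(y))-s\,\big(g_i(w)+\nu y\big).\tag{8}$$
We start from $w_1=(0,0,0,y_1)$, where $y_1$ is an absolute constant.

**Lemma 18** *Problem (8) is regular, with $\mu=1/8$ and constants independent of $n$ and $r$. Moreover, $F-F^*\ge v^2/4$ and $\partial_yF=\theta(w)y$ with $\theta(w)\in[1/4,3/4]$.*

**Proof** The functions $B_\sigma$ have disjoint closed supports. So do the angular cutoffs on $u\ne0$. It therefore suffices to bound single terms.

In the variable $a/r$, the argument of $\chi$ in $B_\sigma$ has bounded gradient on the support of $B_\sigma$. Its second and third derivatives are diagonal tensors with bounded entries, so their operator norms are bounded. Hence the $k$-th derivative of the first bracketed term is at most $Cr^{3-k}$ for $k\le3$.

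The second bracketed term is $\psi(v)$ times a function of $u$. That function has $k$-th derivative at most $C\|u\|^{3-k}$ for $0<\|u\|\le1$, and at most $C$ for $\|u\|\ge1$. Likewise, $\|D^kP\|\le C|x|^{3-k}$ for $x\ne0$. Both functions therefore extend with Lipschitz Hessians. This proves Assumptions 1–3, and $f\ge0$ for a suitable additive constant.

The sign $s$ averages the last term of (8) to zero. We have $0\le P(u,\phi(y))\le Cy^2$ and $|\partial_yP(u,\phi(y))|\le C|y|$. For small $c_1$, this gives the claim on $\theta$ and
$$v^2/4+y^2/8\le F-F^*\le(v^2+y^2)/4\le4\|\nabla F\|^2.\qquad∎$$

We take $\beta\ge1$, so $\eta_t\le1/2$, and we assume $\lambda\le1/8$. "Time" means the sum of the step sizes.

Write $z_k=(i_k,s_k)$. With probability at least $0.995$, the $i_k$ are distinct, and we work on this event. Let $\sigma\in\Sigma$ be given by $\sigma_{i_k}=s_k$. Let $b_{k,t}$ be $s_k$ times the $i_k$-th coordinate of $a_t$.

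**Lemma 19** *At every step, $a_t$ is supported on $\{i_1,\dots,i_n\}$ and $u_t=\varrho_tc_\sigma$, with $b_{k,t},\varrho_t,v_t\ge0$. Moreover,*
$$b_{k,t+1}\ge(1-\lambda\eta_t)b_{k,t}+\eta_t\mathbb 1\{j_t=k\}\phi'(b_{k,t}),\tag{9}$$
$$\varrho_{t+1}\ge(1-\lambda\eta_t)\varrho_t+\eta_t\Big[r^2B_\sigma(a_t)\phi'(\varrho_t/r)+\kappa'(\varrho_t)+\tfrac{c_1}2|\phi(y_t)|\,\varrho_t\mathbb 1\{\varrho_t\le|\phi(y_t)|\}\Big],\tag{10}$$
$$v_{t+1}\ge(1-\eta_t)v_t+\eta_t\kappa(\varrho_t)\phi'(v_t).\tag{11}$$

**Proof** We argue by induction. Any $\sigma'\ne\sigma$ has a coordinate with $\sigma'_i\ne0$ and $\sigma'_i\sigma_i\le0$. Hence $B_{\sigma'}$ vanishes near $a_t$. The angular term of $\sigma'$ has zero value and gradient on the ray through $c_\sigma$. Only the $\sigma$-term remains, and every training example $(i,s)$ has $s\sigma_i=1$.

The derivative $\partial B_\sigma/\partial a_i$ vanishes off the support of $\sigma$. On that support, $\sigma_i\,\partial B_\sigma/\partial a_i\ge0$. All forces that the loss exerts on $u$ are nonnegative multiples of $c_\sigma$. In particular,
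$$\nabla_uP(u,x)=\frac{2|x|^5u}{(\|u\|^2+x^2)^2},$$
whose norm is at least $|x|\|u\|/2$ when $\|u\|\le|x|$.

The center $w_{T_0}$ is an earlier iterate, so it has the same sign structure. Dropping its nonnegative contribution and using $\psi\ge1$ gives (9)–(11). ∎

**Lemma 20** *Suppose that at some step $\varrho_t\ge x_0$, where $0<x_0\le1$ and $x_0\ge\lambda$. After further time $C/x_0$, the excess risk is at least $2^{-12}$ at every step.*

**Proof** On $[x_0,1]$, inequality (10) gives $\varrho_{t+1}\ge\varrho_t+2\eta_t\varrho_t^2$. So a value $\varrho\le1/2$ doubles within time $1/\varrho$, and $\varrho_t$ reaches $1/2$ within time $2/x_0$. It stays at least $1/2$, since it increases on $[1/2,1]$ and no step more than halves it.

From then on, $\kappa(\varrho_t)\ge1/8$. By (11), $v_{t+1}\ge v_t+\eta_t/16$ whenever $v_t\le1/16$. So $v_t$ reaches $1/16$ within time $2$, and then stays at least $1/32$. Lemma 18 finishes the proof. ∎

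**Lemma 21** *Let $r=n^{-3}$ and $t_1=n+\lceil3n\log n\rceil$, and suppose $2\lambda\tau_{t_1}\le\log n$. For large $n$, $\varrho_{t_1+1}\ge n^{-8}$ outside probability $n^{-2}$.*

**Proof** Outside probability $n^{-2}$, every example is drawn in the steps $n\le t<t_1$. All steps up to $t_1$ are at least $n^{-2}$. Also, $\prod_{t\le t_1}(1-\lambda\eta_t)\ge e^{-2\lambda\tau_{t_1}}\ge1/n$. So (9) gives $b_{k,t_1}\ge r$ for all $k$, and $B_\sigma(a_{t_1})=1$. By (10), $\varrho_{t_1+1}\ge\min\{r/2,\eta_{t_1}r^2\}\ge n^{-8}$. ∎

### 7.2 Proof of Theorem 7

**Proof** Take $y_1=0$ and $C_1=40000$.

*Case 1: $\eta\le C_1/n$.* Choose $\nu=0$ and $r=n^{-1/2}$. For small $c$ we have $\lambda\le r/100$. Over any period of time at most $20\sqrt n$, the product of the factors $1-\lambda\eta_t$ is then at least $1/2$.

The first $n$ steps take time at most $\sqrt n$. Consider the following steps until their sizes sum to $8\sqrt n$. By Chernoff's bound, the steps that draw each example have total size at least $4r$, outside probability $ne^{-r/\eta_n}=o(1)$.

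By (9), $b_{k,t}\ge\min\{1/2,2r\}\ge r$ for all $k$ during the next $10\sqrt n$ units of time. Thus $B_\sigma(a_t)=1$ in that period. If $\varrho_t$ stayed below $r$ throughout, (10) would make it at least $5\sqrt n\,r^2=5r$ at the end, which is a contradiction. Lemma 20 with $x_0=r$ now gives constant excess risk from time $C\sqrt n$ on.

*Case 2: $C_1/n<\eta\le n^{-2/3}$.* Choose $\nu=1$ and $r=n^{-3}$. Since $n\eta\le\eta^{-1/2}$, we have $\tau_{t_1}\le C\eta^{-1/2}\log n$. So Lemma 21 applies for small $c$. Also, $\eta_t=\eta$ for $t\ge t_1$.

Put $x_0=\sqrt\eta/10$. We show that the noise keeps $|y_t|$ above $x_0$ for a constant fraction of the steps. We have
$$y_{t+1}=y_t+\eta_t\big(s_{j_t}-\theta(w_t)y_t-\lambda\mathbb 1\{t\ge T_0\}(y_t-y_{T_0})\big),$$
so $|y_t|\le4$ by induction. By Chebyshev's inequality, $|\frac1n\sum_ks_k|\le\sqrt\eta/20$ with probability at least $0.99$. Assume this holds.

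For $t\ge t_1$, put $X_t=y_t/\sqrt\eta$ and $\Delta_t=X_{t+1}-X_t$. Then
$$|\Delta_t|\le5\sqrt\eta,\qquad\big|\mathbb E[\Delta_t\mid\mathcal F_{t-1}]\big|\le\eta\,(|X_t|+1/10).$$
Let $V=\phi^2$. If $|X_t|\le1/10$, then for large $n$ we have $|X_{t+1}|\le1$ and $\Delta_t^2\ge0.9\eta$. The conditional mean of $V(X_{t+1})-V(X_t)$ is therefore at least $\eta/2$. For all other $X_t$ it is at least $-C\eta$, by Taylor's formula, because $V'$ vanishes outside $[-2,2]$.

Consider the $N_1=\lceil C_2\eta^{-3/2}\log n\rceil$ steps after $t_1$. Let $N'$ of them have $|y_t|>x_0$. The martingale part of $V(X_t)$ has increments at most $C\sqrt\eta$. By Azuma's inequality, outside probability $e^{-c\eta N_1}=o(1)$,
$$4\ge\tfrac\eta2(N_1-N')-C\eta N'-\tfrac\eta8N_1.$$
Hence $N'\ge c_2N_1$ for an absolute constant $c_2>0$.

Suppose $\varrho_t\le x_0$ throughout these steps. By (10), $\log\varrho_t$ increases by at least
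$$\eta N_1\big(c_1c_2x_0/4-2\lambda\big)\ge9\log n,$$
provided $c$ is small and $C_2$ is large. This is impossible, since $\varrho_{t_1+1}\ge n^{-8}$. So $\varrho_t$ exceeds $x_0\ge\lambda$ by time $C\eta^{-1/2}\log n$, and Lemma 20 applies.

In both cases, the total failure probability is below $0.1$ for large $n$. ∎

To verify the claim on empirical minimizers in Remark 8, take $\nu=0$. For every $v$, the choice $a=2\sigma$, $u=2c_\sigma$, $y=0$ minimizes all the remaining terms of $F_S$ simultaneously. Every empirical minimizer must therefore minimize $v^2/4-\kappa(2)\psi(v)$ in $v$. This function is strictly decreasing for $v\le1$, so the excess risk is at least $1/4$.

### 7.3 Proof of Theorem 9

**Proof** Choose $\nu=0$, $r=n^{-3}$ and $y_1=8/c_1$. Translating the coordinates puts $w_1$ at the origin without changing (1). Let $x_0=\lambda y_1$, which lies in $[\lambda,1]$ for small $c$. We have
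$$y_{t+1}=\big(1-\eta_t(\theta(w_t)+\lambda)\big)y_t+\eta_tx_0.$$
Since $\theta+\lambda\le1$, induction gives $y_t\ge x_0$ for all $t$.

As $\tau_{t_1}\le C\log n$, Lemma 21 applies for small $c$. While $\varrho_t\le x_0$, inequality (10) gives
$$\varrho_{t+1}\ge(1+3\lambda\eta_t)\varrho_t\ge e^{\lambda\eta_t}\varrho_t.$$
Thus $\varrho_t$ exceeds $x_0$ by time $C\lambda^{-1}\log n$, and Lemma 20 completes the proof. ∎

## 8. Conclusions

For losses with bounded noise and Lipschitz gradients and Hessians, a PL population risk delays overfitting in high dimension but does not prevent it. For the steps (2) with $\eta\le n^{-2/3}$, fixed problem constants and polynomial $d$ and $T$, the worst-case delay is $\tilde\Theta((\eta+1/n)^{-1/2})$. Its reciprocal is the weight decay needed to prevent overfitting, when the decay is centered at an early iterate.

We have not determined the logarithmic factors, the best dependence on $K$, or the boundary for larger step sizes. The lower bounds concern worst-case problems, and particular models may remain safe for longer.

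## Appendix A: Concentration Inequalities

Let $Y_1,\dots,Y_m$ be $d$-vectors or $d\times d$ matrices, let $\ell\ge1$, and put $p=de^{-\ell}$.

**Lemma 22 (Tropp, 2012, Theorems 7.1 and 1.6)** *Suppose $\|Y_k\|\le a$ for all $k$.*

*(a) If the $Y_k$ are martingale differences, then $\mathbb P(\|\sum_kY_k\|>a\sqrt{8m\ell})\le2p$.*

*(b) If they are independent and centered, with $\sum_k\mathbb E\|Y_k\|^2\le s^2$, then $\mathbb P(\|\sum_kY_k\|>2s\sqrt\ell+2a\ell)\le2p$.*

**Lemma 23** *If the $Y_k$ are martingale differences with $\|Y_k\|\le B$, then for every $a>0$,*
$$\mathbb P\Big(\Big\|\sum_kY_k\Big\|>7a\sqrt{m\ell}\Big)\le2p+\frac{2B}a\sum_k\mathbb P(\|Y_k\|>a).$$

**Proof** Let $Y_k'$ be $Y_k\mathbb 1\{\|Y_k\|\le a\}$ minus its conditional mean. Then $\|Y'_k\|\le2a$, so Lemma 22(a) applies to $\sum_kY'_k$. The remainder satisfies $\mathbb E\|\sum_k(Y_k-Y'_k)\|\le2B\sum_k\mathbb P(\|Y_k\|>a)$. Apply Markov's inequality at level $a$. ∎
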